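# Uniform consistency in causal inference for arbitrary graphs with hidden variables

Claude

*Autonomous unpublished manuscript*

## Summary

Robins, Scheines, Spirtes and Wasserman showed, for two small graphs with discrete variables and hidden confounders, that faithfulness yields pointwise but not uniformly consistent inference about a causal effect. We determine what happens for every graph, at every strictly positive model. To each distribution of the measured variables we attach an integer $k\ge0$, the order of vanishing of an explicit polynomial. The shortest valid confidence intervals have length of exact order $n^{-k/2}$, whether or not faithfulness is assumed. If $k=0$, no uniformly consistent test can accept any value of the effect, and no uniformly consistent estimator can return a point. If $k\ge1$, both are possible. We give a graphical formula for $k$ that is exact for almost all parameter values on each subgraph, and we characterise the graphs for which $k$ vanishes everywhere. In particular, an effect that is unidentified at one positive model is unidentified at almost all of them. The proofs rest on showing that, in suitable coordinates, the interventional distributions of positive models fill an open set.

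*Some key words:* Confidence interval; Confounding; Directed acyclic graph; Faithfulness; Identification.

## 1. Introduction

Background knowledge often specifies which causal arrows are possible, but not which are present. Under the faithfulness assumption, the methods of Spirtes et al. (1993) use the data to delete arrows, and may thereby identify an effect that the background knowledge leaves open. Robins et al. (2003) showed that such conclusions need not be uniformly reliable. Their main results, Theorems 1–4, treat two graphs with discrete variables, and their Theorem 6 treats linear Normal models with an unrestricted graph. In each case the treatment may point directly to the outcome and share a hidden parent with it. They expected the results to hold more widely.

Much later work restores uniformity by strengthening faithfulness (Zhang & Spirtes, 2003; Kalisch & Bühlmann, 2007; Spirtes & Zhang, 2014). Boeken et al. (2026) give abstract topological criteria for testability. The closest statistical work is that of Zhao (2026), who classifies weak edges according to whether they prevent honest intervals from shrinking. That classification concerns linear Normal models without hidden variables, under a quantitative faithfulness assumption, near a generic distribution with one edge absent.

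With hidden variables, it is known which effects are identified throughout the model of a given graph (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). When identification fails, the proofs exhibit a special pair of indistinguishable models. The pair can be made positive (Kivva et al., 2022) or faithful (arXiv:2612.11242). This does not settle the question of Robins et al., because their procedures may abstain at the special distribution and give answers elsewhere. One needs to know at which distributions identification fails. Numerical bounds address one distribution at a time (Balke & Pearl, 1997; Duarte et al., 2024), but we know of no general characterisation.

We give one for discrete variables. It allows any pattern of hidden confounding and any number of absent arrows, and it yields the best possible length of a confidence interval at every positive model and every sample size, up to constants.

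Section 2 describes the model and § 3 gives examples. Section 4 introduces the coordinates on which the results depend. The main theorem is in § 5, the rates in § 6 and the graphical criterion in § 7. Sections 8 and 9 treat unknown time order and auxiliary experiments, and § 10 discusses limitations. Proofs are in the Appendix.

## 2. The model

Let $G$ be a directed acyclic graph containing all arrows regarded as possible. Its vertices are measured variables $O$ and hidden variables $U$. Each $v\in O$ takes values $o_v\in\{0,\dots,\ell_v\}$, where $\ell_v\ge1$; we regard these ranges as part of $G$. Hidden variables have no parents. Each has an arbitrary finite number of levels, at least two. We write $\mathrm{pa}(v)$ for the measured parents of $v$, and $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$.

A *model* $m$ specifies distributions for the independent hidden variables, and a conditional distribution $p_v$ for each $v\in O$ given its parents. It is *positive* if all these probabilities are positive, and *$\varepsilon$-positive* if in addition every $p_v\ge\varepsilon$. For $S\subseteq O$, let

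$$Q_S(o)=E_U\prod_{v\in S}p_v(o_v\mid o_{\mathrm{pa}(v)},U).$$

This is the distribution of $S$ when the other measured variables are set by intervention. We observe $n$ independent draws from the *margin* $P_m=Q_O$.

Fix a treatment $X\in O$ and an outcome $Y\in R=O\setminus\{X\}$, with a directed path from $X$ to $Y$ in $G$. The causal effect is

$$\theta(m)=L(Q_R),\qquad L(q)=\sum_{o_R}o_Y\{q(o_R,o_X=1)-q(o_R,o_X=0)\}.$$

A subgraph $H$ is obtained by deleting arrows from $G$. A model is *Markov* to $H$ if each $p_v$ depends only on the parents of $v$ in $H$. It is *faithful* to $H$ if, in addition, its only conditional independences are those implied by $H$. Let $\Omega$ be the class of positive models faithful to some subgraph of $G$.

For any graph and fixed finite ranges, faithful models are dense (Meek, 1995; Boeken et al., 2024). The total variation distance $d$ satisfies $d(P^n,P'^n)\le n\,d(P,P')$. We therefore have the following approximation property, which is also the device used by Robins et al.

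**(F)** For every model $m$ and every $n$, there are models $m'\in\Omega$ for which $|\theta(m')-\theta(m)|$ and $d(P_{m'}^n,P_m^n)$ are arbitrarily small. If $m$ is Markov to $H$, they may be chosen faithful to $H$.

## 3. Some key examples

All measured variables in this section are binary.

*Example 1.* Let $X\to Y$, with a hidden parent of both. This is Example 2 of Robins et al. If $X$ and $Y$ are independent, faithfulness gives $\theta=0$, but the conclusion cannot be reached uniformly.

*Example 2.* Let $X\to W\to Y$ and $X\to Y$, with a hidden parent of $X$ and $W$. Put $a_{xw}=\mathrm{pr}(Y=1\mid X=x,W=w)$, and let $b_x$ be the probability that $W=1$ when $X$ is set to $x$. Then

$$\theta=a_{10}-a_{00}+b_1(a_{11}-a_{10})-b_0(a_{01}-a_{00}).\tag{1}$$

Under faithfulness, either $X\perp\!\!\!\perp W$ or $Y\perp\!\!\!\perp W\mid X$ implies that $\theta$ equals the crude risk difference. The second independence removes the unidentified $b_x$ from (1), so the conclusion survives small departures from it. The first generally does not.

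*Example 3.* Let $X\to A\to B\to Y$, with separate hidden parents for the pairs $\{X,B\}$, $\{X,Y\}$ and $\{A,Y\}$. Deleting any arrow of the chain makes $\theta=0$. We shall see that, apart from null sets of parameters, this can be established uniformly exactly when $A\to B$ is absent.

## 4. Consistent procedures and coordinates

### 4·1. Consistent procedures

The following notions are those of Robins et al. A test of $\theta=\theta_0$ may accept, reject or make no decision. It is *uniformly consistent* if two conditions hold:

(a) its probability of rejection tends to zero uniformly over the models in $\Omega$ with $\theta=\theta_0$;

(b) for each $\delta>0$, its probability of acceptance tends to zero uniformly over those with $|\theta-\theta_0|\ge\delta$.

An *estimator* may return a set, such as the whole line. It is uniformly consistent if the distance from $\theta$ to this set tends to zero in probability, uniformly over $\Omega$. A confidence set is *valid* at level $1-\alpha$ if its infimum coverage over $\Omega$ has lower limit at least $1-\alpha$.

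Robins et al. also admit some models that are not positive. Requiring uniformity over that larger class only restricts the procedures further.

### 4·2. Coordinates

Call two measured variables *linked* if they share a hidden parent in $G$. The *districts* of $S\subseteq O$ are the components formed by links between members of $S$. A nonempty set is *connected* if it has one district. A *sink* of $S$ is a member with no child in $S$.

The functions $Q_S$ have three properties (Tian & Pearl, 2002), each immediate from their definition.

(Q1) $Q_\varnothing=1$, and $Q_S$ depends only on $o_{S\cup\mathrm{pa}(S)}$.

(Q2) $Q_S$ is the product of $Q_D$ over the districts $D$ of $S$.

(Q3) If $v$ is a sink of $S$, then $\sum_{o_v}Q_S=Q_{S\setminus\{v\}}$.

Call any family of real functions with these properties a *system*; it need not come from a model. For connected $S$, let $r_S$ list the values of $Q_S$ at the configurations of $S\cup\mathrm{pa}(S)$ in which every sink of $S$ is nonzero. The vector $r=(r_S)$, over all connected $S$, gives the *coordinates* of the system. The coordinates of a model lie in $[0,1]$.

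A *reduction* of a set either deletes a sink or keeps a union of its districts. Write $S\leadsto T$ if $T$ is obtained from $S$ by zero or more reductions. Intersecting each step with a fixed set $B$ shows that

$$S\leadsto T\quad\text{implies}\quad S\cap B\leadsto T\cap B.\tag{2}$$

A connected set $S$ is *intrinsic* if $O\leadsto S$. Write $r=(a,b)$, where $a$ holds the coordinates of the intrinsic sets and $b$ the rest. Below, $|\cdot|$ denotes the maximum norm when applied to vectors and functions.

**Proposition 1.** *(i) In every system, $Q_S$ is a fixed polynomial in the coordinates $r_D$ with $S\leadsto D$. This polynomial has degree at most one in each variable.*

*(ii) For positive models, the margin $P$ is a polynomial in $a$, and $a=a(P)$ for a map that is smooth on the positive orthant.*

*(iii) Every real vector $r$ is the coordinate vector of exactly one system. For every $\varepsilon>0$ there is $\rho=\rho(G,\varepsilon)>0$ such that every vector within $\rho$ of the coordinates of an $\varepsilon$-positive model is the coordinate vector of a positive model.*

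Intrinsic sets and the coordinates $a$ come from the theory of nested Markov models (Evans & Richardson, 2019; Richardson et al., 2023), and parts (i) and (ii) are essentially known. Part (iii) is the new ingredient. Evans (2018) proved that the margins have full dimension in the coordinates $a$, by perturbing the uniform distribution with functions that sum to zero. We combine such perturbations with a parity construction of the kind used by Shpitser & Pearl (2006). This allows us to move $a$ and $b$ independently, starting from any positive model.

## 5. Existence and nonexistence of uniformly consistent procedures

By Proposition 1, $L(Q_R)=\Phi(a,b)$ for a unique polynomial $\Phi$, which is computed from $G$ by (Q2) and (Q3). Equation (1) is an instance. Given the margin $P$ of a positive model, expand in multi-indices:

$$\Phi\{a(P)+s,b\}=\sum_{i,j}c_{ij}(P)\,s^ib^j.$$

With $\deg i$ denoting total degree, define

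$$\omega_P(t)=\sum_{(i,j)\ne(0,0)}|c_{ij}(P)|\,t^{\deg i},\qquad k(P)=\min\{\deg i:\ (i,j)\ne(0,0),\ c_{ij}(P)\ne0\}.$$

Thus $\omega_P(t)$ has exact order $t^{k(P)}$ as $t\to0$. Also, $k(P)=0$ exactly when $\Phi\{a(P),b\}$ depends on $b$.

**Theorem 1.** *Let the data come from a positive model $m$ with margin $P$.*

*(i) Suppose that $k(P)=0$. There is $\delta>0$ such that every number within $\delta$ of $\theta(m)$ is the effect of a positive model with margin exactly $P$. Moreover:*

- *for every $\theta_0$, every uniformly consistent test accepts with probability tending to zero;*
- *every uniformly consistent estimator returns a single point with probability tending to zero;*
- *every valid confidence set has diameter at least $\delta$ with probability at least $1-2\alpha-o(1)$.*

*(ii) Suppose that $k(P)\ge1$. Then all positive models with margin $P$ have the same effect. There are a uniformly consistent test for each $\theta_0$, a uniformly consistent estimator and a valid confidence interval such that, almost surely, the test eventually gives the correct definite answer, the estimator is eventually a point, and the interval shrinks to $\theta(m)$. These procedures do not depend on $P$, and their uniform guarantees hold over all positive models, faithful or not.*

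*Remark 1.* Part (i) concerns acceptance because rejection can be possible without identification. Bounds exclude some values of $\theta$ even in Example 1 (Manski, 1990), and with an instrument they can exclude zero (Balke & Pearl, 1997). Corollary 2 below gives a class of graphs in which a test of $\theta=0$ can do neither.

## 6. Confidence intervals

The next theorem makes both parts of Theorem 1 quantitative.

**Theorem 2.** *Let $\varepsilon>0$ and $0<\alpha<1/3$. There are positive constants $c$ and $C$, depending only on $G$, $\varepsilon$ and $\alpha$, such that the following hold for every $n$.*

*(i) There is an interval, not depending on $\varepsilon$, with coverage at least $1-\alpha$ under all positive models. Under every $\varepsilon$-positive model, with margin $P$, its length is at most $C\omega_P(n^{-1/2})$ with probability at least $1-\alpha$.*

*(ii) Suppose that a confidence set has coverage at least $1-\alpha$ throughout $\Omega$ at sample size $n$. Under every $\varepsilon$-positive model, with margin $P$, its diameter is at least $c\,\omega_P(n^{-1/2})$ with probability at least $1-3\alpha$.*

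A single interval, which makes no use of faithfulness, is therefore optimal up to constants at every model. At a fixed $P$ its length has order $n^{-k(P)/2}$. The two-point argument behind (ii) is standard (Donoho & Liu, 1991; Low, 1997); Proposition 1 supplies the second point.

## 7. A graphical criterion

Call a connected subset of $R$ *covered* if it lies in an intrinsic set that omits $X$. Connected subsets of covered sets are covered. The *cost* of $N\subseteq R$ is the number of its districts that are covered. These notions always refer to $G$.

Let $H$ be a subgraph, to be thought of as the true graph. Form a graph $\Gamma(H,N)$ on $O$ by taking the arrows of $G$ into $N$, the arrows of $H$ into $R\setminus N$, and no arrows into $X$. Call a nonempty $N\subseteq R$ *active for $H$* if every member of $N\cup\{X\}$ is an ancestor of $Y$ in $\Gamma(H,N)$. Here $Y$ counts as its own ancestor. Define

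$$\kappa(H)=\min\{\text{cost of }N:\ N\text{ is active for }H\}.$$

Active sets exist: take the vertices after $X$ on a directed path to $Y$ in $G$. Let $H_0$ be the subgraph with no arrows.

**Theorem 3.** *(i) Every positive model $m$ Markov to $H$ has $k(P_m)\ge\kappa(H)$.*

*(ii) For any fixed numbers of hidden levels, equality holds for Lebesgue-almost every such model.*

*(iii) Every positive model has $k(P_m)\le\kappa(H_0)$.*

**Corollary 1.** *(i) The conclusions of Theorem 1(i) hold at every positive model if and only if $\kappa(H_0)=0$.*

*(ii) If some two positive models have the same margin and different effects, then those conclusions hold at almost every positive model, for any fixed numbers of hidden levels.*

Suppose that $X\to Y$ and that $X$ and $Y$ are linked. No reduction can remove $X$ while keeping $Y$. Hence $\{Y\}$ has cost zero, and it is active for $H_0$. This covers both key examples of Robins et al., whatever else is measured. The link is not necessary, however. For $X\to W\to Y$, with separate hidden parents of $\{X,W\}$ and $\{W,Y\}$, the set $\{W,Y\}$ also has cost zero and is active for $H_0$.

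In Example 3 the intrinsic sets are $O$, $\{X,B\}$, $\{X\}$, $\{A\}$ and $\{B\}$. If $H$ contains $A\to B$, then $\{A,Y\}$ is active and has cost zero. Otherwise every active set has the covered district $\{B\}$, and $\kappa(H)=1$.

Rates faster than $n^{-1/2}$ also occur. For $X\to W\to Y$ with a hidden parent of $X$ and $Y$ only, $\kappa(H_0)=2$. Valid intervals then have length of order $1/n$ when the three variables are independent.

*Remark 2.* The number $\kappa(H)$ ignores which arrows out of hidden variables are present in $H$. Outside null sets, absent direct effects can therefore improve the attainable rate, but absent confounding cannot unless it is known in advance.

The next corollary extends the full negative conclusion of Theorem 1 of Robins et al. to a class of graphs.

**Corollary 2.** *Suppose that $X\to Y$, that $X$ has a hidden parent, and that every parent of $X$, measured or hidden, is a parent of every child of $X$. Under every positive model, every uniformly consistent test of $\theta=0$ makes no decision with probability tending to one.*

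## 8. Unknown time order

Suppose now that the true graph is a subgraph of one of $G_1,\dots,G_J$, and enlarge $\Omega$ accordingly. In a graph with no directed path from $X$ to $Y$ we have $\Phi=0$. Call $P$ *regular* if, for each $j$, it is either the margin of a positive model for $G_j$ or not a limit of such margins. Without hidden variables, every positive $P$ is regular.

**Corollary 3.** *Let $P$ be a regular margin of a positive model. If all positive models with margin $P$, over all the graphs, have the same effect, then the procedures described in Theorem 1(ii) exist. Otherwise the three negative conclusions of Theorem 1(i) hold for some $\delta>0$.*

If all time orders are allowed, a complete graph with $Y$ before $X$ fits every positive $P$. Only the value zero can then be accepted, in agreement with § 8 of Robins et al.

## 9. A generalisation

Suppose that we have $n$ observations from each of $J$ independent studies. In study $j$, the measured variables outside a set $O_j$ are assigned independently and uniformly at random. An observational study has $O_j=O$. Let $P$ now be the joint distribution of one observation from each study, and call a connected set $S$ intrinsic if $O_j\leadsto S$ for some $j$.

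**Theorem 4.** *With these definitions, Theorems 1–3 and Corollary 1 remain true.*

Identification throughout the model from such data was characterised by Lee et al. (2019) and Kivva et al. (2022). Theorem 4 gives the answer at each distribution. In particular, suppose that $X\to Y$ and that the two are linked. Then $k(P)=0$ everywhere, no matter which other variables are measured or randomised, unless some study randomises $X$ itself.

## 10. Remarks

Positivity cannot simply be dropped. The instrumental variable graph has $\kappa(H_0)=0$, yet perfect compliance identifies the effect. The lower bounds also use the freedom to enlarge the ranges of hidden variables, although only by a factor depending on $G$. They make no claim about models with a known small number of hidden levels, or about linear Normal models.

We have characterised when a uniformly consistent procedure can accept a value, return a point or produce a shrinking interval. We have not obtained a graphical characterisation of when it can reject $\theta=0$; Corollary 2 gives only a sufficient condition for this to be impossible.

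## Appendix

### *Proofs*

*Proof of Proposition 1.* (i) Use induction on the size of $S$. If $S$ has several districts, apply (Q2); the factors involve disjoint sets of coordinates. If $S$ is connected, use a second induction on the number of sinks at level zero. When there are none, the value of $Q_S$ is a coordinate. When a sink $v$ is at zero, (Q3) gives

$$Q_S|_{o_v=0}=Q_{S\setminus\{v\}}-\sum_{o_v\ne0}Q_S.$$

(ii) The first assertion is (i) with $S=O$. For the second, we show that each reduction can be carried out by sums, products and quotients of positive numbers. Deleting a sink is a summation.

For districts, fix a topological order. Write $S_{\le v}$ and $S_{<v}$ for the members of $S$ up to and before $v$. By (Q3), the functions $Q_{S_{\le v}}$ and $Q_{S_{<v}}$ are sums of values of $Q_S$. If $v$ lies in the district $D$ of $S$, then (Q2) gives $Q_{S_{\le v}}/Q_{S_{<v}}=Q_{D_{\le v}}/Q_{D_{<v}}$. Multiplying over $v\in D$ yields $Q_D$. This is the formula of Tian & Pearl (2002).

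(iii) Uniqueness follows from (i). For connected $F$, let $\mathcal F_F$ be the space of functions of $o_{F\cup\mathrm{pa}(F)}$ that sum to zero over each sink of $F$. A member of $\mathcal F_F$ is determined by its values at the configurations with all sinks nonzero, and these values are arbitrary. The proof has three steps.

*Step 1: a basis of products.* Consider products $\prod_{v\in F}g_v(o_v,o_{\mathrm{pa}(v)})$ in which each $g_v$ sums to zero over $o_v$. They belong to $\mathcal F_F$, since a sink occurs only in its own factor. We claim that they span it.

The set $F\cup\mathrm{pa}(F)$ is the disjoint union of $\mathrm{pa}(F)$ and the sinks of $F$. Hence $\mathcal F_F$ is spanned by the functions

$$1\{o_{\mathrm{pa}(F)}=z\}\prod_{v\text{ a sink of }F}\chi_v(o_v),$$

where each $\chi_v$ sums to zero. For every other $v\in F$, choose $\chi_v$ with sum zero and $\chi_v(z_v)=1$. Taking $g_v=\chi_v(o_v)1\{o_{\mathrm{pa}(v)}=z_{\mathrm{pa}(v)}\}$ for all $v\in F$ gives the displayed function, which proves the claim.

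Fix a basis of such products for every connected $F$. Index all the basis elements by $\iota=1,\dots,K$, and write them as $\prod_{v\in F_\iota}g_{\iota v}$, scaled so that $|g_{\iota v}|\le1$.

*Step 2: perturbing a model.* Let $m$ be $\varepsilon$-positive, with system $Q$. For a family $f=(f_F)$ with $f_F\in\mathcal F_F$, define

$$Q^f_S=\sum_{\mathcal N}Q_{S\setminus\cup\mathcal N}\prod_{F\in\mathcal N}f_F.\tag{A1}$$

The sum is over all collections $\mathcal N$ of pairwise disjoint connected subsets of $S$, including the empty collection. We show that $Q^f$ is the system of a positive model when $f$ is small.

Let $t_\iota$ be the coefficients of $f$ in the chosen bases. Put $\eta=\varepsilon/(2K)$, and suppose that every $|t_\iota|\le\eta^{\mathrm{card}(O)}$. Choose numbers $\lambda_{\iota v}$, for $v\in F_\iota$, with absolute values at most $\eta$ and product $t_\iota$.

For each $\iota$, choose a spanning tree of links on $F_\iota$. To each edge of this tree assign a uniform random sign, independent of everything else. Append the sign to a hidden variable that is a parent of both ends of the edge. Let $\sigma_{\iota v}$ be the product of the signs on the edges of this tree at $v$, an empty product being one. It is a function of the enlarged hidden parents of $v$. For $B\subseteq F_\iota$,

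$$E\prod_{v\in B}\sigma_{\iota v}=\begin{cases}1,&B=\varnothing\text{ or }B=F_\iota,\\0,&\text{otherwise}.\end{cases}\tag{A2}$$

Indeed, in the first case every sign occurs an even number of times. In the second, some tree edge has exactly one end in $B$.

Replace $p_v$ by

$$p'_v=p_v+\sum_{\iota:\,v\in F_\iota}\lambda_{\iota v}\sigma_{\iota v}g_{\iota v}.$$

These functions sum to one over $o_v$ and are at least $\varepsilon/2$, so they define a positive model for $G$.

Expand $\prod_{v\in S}p'_v$. In each term, every vertex selects either $p_v$ or one index $\iota$. By (A2), a term survives averaging over the signs only if every selected index $\iota$ is selected by all of $F_\iota$. The selected sets are then disjoint subsets of $S$, and each contributes $t_\iota\prod_vg_{\iota v}$. Averaging over the original hidden variables gives (A1).

Thus $Q^f$ satisfies (Q1)–(Q3) for all $f$ near zero. These are polynomial identities in $f$, so $Q^f$ is a system for every $f$.

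*Step 3: reaching prescribed coordinates.* For connected $S$, (A1) reads

$$Q_S^f=Q_S+f_S+\text{terms involving only }Q\text{ and those }f_F\text{ with }F\subsetneq S.$$

Each of the last terms contains at least one factor $f_F$. Given any $r$, we can therefore choose the $f_S$, in order of increasing size of $S$, so that $Q^f$ has coordinates $r$. Since $0\le Q\le1$, the same induction gives

$$|f_S|\le C\max\{|r_T-r_T(m)|:\ T\subseteq S\text{ connected}\}\tag{A3}$$

for $r$ in any bounded set, where $C$ depends only on that set and $G$. If $|r-r(m)|$ is small enough in terms of $G$ and $\varepsilon$, Step 2 applies. □

*Proof of Theorem 1.* (i) The polynomial $\Phi\{a(P),\cdot\}$ is nonconstant. It has degree at most one in each variable, so it is harmonic and has no local extremum. Its image of the cube $|b-b(m)|\le\rho$ therefore contains an interval $[\theta(m)-\delta,\theta(m)+\delta]$. By Proposition 1, each point of this cube, together with $a(P)$, gives a positive model with margin $P$.

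Apply (F) to the models at the two ends of the interval. We obtain $m_n^\pm\in\Omega$ such that

$$\theta(m_n^\pm)\to\theta(m)\pm\delta,\qquad d(P_{m_n^\pm}^n,P^n)\to0.$$

At least one of the two limits differs from $\theta_0$. A uniformly consistent test accepts with probability tending to zero along that sequence, and hence under $P$.

Likewise, with $P^n$-probability tending to one, a uniformly consistent estimator is within $\delta/2$ of both $\theta(m_n^+)$ and $\theta(m_n^-)$. For large $n$ it is then not a point. Finally, a valid confidence set contains both values with $P^n$-probability at least $1-2\alpha-o(1)$.

(ii) The first assertion holds because $\Phi\{a(P),\cdot\}$ is constant. Let $\hat P$ be the empirical distribution, let $M$ be the number of its cells, and put $e_n=\{\log(2M/\alpha)/(2n)\}^{1/2}$. Let $I_n(\alpha)$ be the closed convex hull of

$$\{\theta(m'):\ m'\text{ positive},\ |P_{m'}-\hat P|<e_n\}.$$

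By Hoeffding's inequality, the event $|\hat P-P|<e_n$ has probability at least $1-\alpha$. On this event $\theta(m)\in I_n(\alpha)$, whatever the positive model $m$.

Let $m$ be $\varepsilon$-positive, so that every cell of $P$ is at least some $\gamma=\gamma(G,\varepsilon)>0$. For every margin $P'$ of a positive model,

$$|a(P')-a(P)|\le C|P'-P|,$$

with $C$ depending only on $G$ and $\varepsilon$. When $|P'-P|\le\gamma/2$ this follows from Proposition 1(ii). Otherwise it holds because coordinates lie in $[0,1]$.

On the event above, every model contributing to $I_n(\alpha)$ thus has $|a-a(P)|\le2Ce_n$ and $|b|\le1$. Its effect is within $\omega_P(2Ce_n)$ of $c_{00}(P)$. Therefore, for any value of $k(P)$,

$$\text{length of }I_n(\alpha)\le2\omega_P(2Ce_n).\tag{A4}$$

Now use the interval $I_n=I_n(n^{-2})$, and call it short if it is nonempty and has length at most $n^{-1/4}$. The test rejects if $\theta_0\notin I_n$, accepts if $\theta_0\in I_n$ and $I_n$ is short, and otherwise makes no decision. The estimator returns the midpoint of $I_n$ if it is short, and the whole line otherwise.

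Coverage at least $1-n^{-2}$ gives all the uniform guarantees. If $k(P)\ge1$, then $\omega_P(t)=O(t)$. By (A4) and the Borel–Cantelli lemma, almost surely $I_n$ is eventually short and contains $\theta(m)$. □

*Proof of Theorem 2.* Part (i) follows from (A4), since $\omega_P$ has nonnegative coefficients and degree bounded in terms of $G$.

For (ii), let $m$ be $\varepsilon$-positive with coordinates $(a_0,b_0)$. Let $0<\rho'\le\min(\rho,1)$, and consider the box

$$|s|\le\rho',\qquad|b-b_0|\le\rho'.$$

For each point of the box, $(a_0+n^{-1/2}s,b)$ is the coordinate vector of a positive model. By Proposition 1(ii), its margin satisfies $|P'-P|\le C\rho'n^{-1/2}$. By Pinsker's inequality and the $\chi^2$ bound on Kullback–Leibler divergence,

$$d(P'^n,P^n)^2\le\frac n2\sum_o\frac{\{P'(o)-P(o)\}^2}{P(o)}\le C'\rho'^2.$$

Fix $\rho'$, depending only on $G$, $\varepsilon$ and $\alpha$, so that this distance is at most $\alpha/2$.

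For a polynomial $\Psi(s,b)$ of degree at most one in each variable, consider the maximum of $|\Psi(s,b)-\Psi(0,b_0)|$ over the box. This maximum is continuous in $(\Psi,b_0)$, homogeneous in $\Psi$, unaffected by the constant term, and positive unless $\Psi$ is constant. By compactness, it is at least $2c$ times the sum of the absolute values of the nonconstant coefficients of $\Psi$. Here $c>0$ is the same for all $b_0$ in the unit cube.

Take $\Psi(s,b)=\Phi(a_0+n^{-1/2}s,b)$. We obtain a positive model $m'$ with

$$|\theta(m')-\theta(m)|\ge2c\,\omega_P(n^{-1/2}),\qquad d(P_{m'}^n,P^n)\le\alpha/2.$$

By (F), there are $m_1,m_2\in\Omega$ whose effects differ by at least $c\,\omega_P(n^{-1/2})$, and for which $d(P_{m_1}^n,P^n)+d(P_{m_2}^n,P^n)\le\alpha$. The confidence set contains both effects with $P^n$-probability at least $1-3\alpha$. □

The proof of Theorem 3 uses two lemmas. In both, $Q$ is the system of a positive model $m$ with margin $P$.

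**Lemma A1.** *Let $m$ be Markov to $H$. Let $\mathcal N$ be a nonempty collection of disjoint connected subsets of $R$ whose union $N$ is not active for $H$. Then, for all $f_F\in\mathcal F_F$,*

$$L\Bigl(Q_{R\setminus N}\prod_{F\in\mathcal N}f_F\Bigr)=0.$$

*Proof.* Let $A$ be the set of ancestors of $Y$ in $\Gamma=\Gamma(H,N)$. In the sum defining $L$, sum first over the members of $R\setminus A$, in reverse topological order. When a vertex $v$ is reached, all its children in $\Gamma$ have already been summed out.

Suppose that no member of $N$ has been reached before $v$, and that the current summand is $o_YQ_T\prod_Ff_F$, where $T$ is what remains of $R\setminus N$. Then $v$ has no child in $N$ according to $G$, and no child in $T$ according to $H$.

If $v\notin N$, it occurs only in the factor $p_v$ inside $Q_T$. Summation replaces $Q_T$ by $Q_{T\setminus\{v\}}$, and the form of the summand is preserved. If $v\in N$, it occurs only in the factor $f_F$ with $v\in F$. It is a sink of $F$, so the sum is zero.

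This proves the lemma unless $N\subseteq A$. In that case $X\notin A$, because $N$ is not active. After the summations, no child of $X$ in $\Gamma$ remains. The summand is then free of $o_X$, and the contrast is zero. □

**Lemma A2.** *Let the nonempty set $N\subseteq R$ have districts $D_1,\dots,D_l$ and cost $j$. Suppose that there are $h_i\in\mathcal F_{D_i}$ with*

$$\Delta=L(Q_{R\setminus N}\,h_1\cdots h_l)\ne0.$$

*Then $k(P)\le j$.*

*Proof.* Let $0<\tau<1$. For $I\subseteq\{1,\dots,l\}$, define a family $f(I)$ as follows. For $i\in I$, its component at $D_i$ is $\tau h_i$ if $D_i$ is covered and $h_i$ otherwise. All other components are zero. By (A1) and inclusion–exclusion,

$$\sum_I(-1)^{l-\mathrm{card}(I)}L\bigl(Q_R^{f(I)}\bigr)=\tau^j\Delta.\tag{A5}$$

Form a vector $(a_I,b_I)$ by using the coordinates of $Q^{f(I)}$ for connected subsets of $R$, and those of $m$ for connected sets containing $X$. By Proposition 1(i), $\Phi$ involves only coordinates of subsets of $R$. Hence $\Phi(a_I,b_I)=L(Q_R^{f(I)})$.

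An intrinsic subset of $R$ can contain $D_i$ only if $D_i$ is covered. So (A1) gives $a_I-a(P)=O(\tau)$ as $\tau\to0$, while $b_I$ stays bounded. If $k(P)\ge j+1$, it follows that $\Phi(a_I,b_I)=c_{00}(P)+O(\tau^{j+1})$ for every $I$. Since $l\ge1$, the left side of (A5) would then be $O(\tau^{j+1})$, a contradiction. □

*Proof of Theorem 3.* (i) First, $\Phi$ does not involve the coordinates of any covered set that is not intrinsic. To see this, suppose that $R\leadsto D$ and $D\subseteq S\subseteq R$, with $D$ connected and $S$ intrinsic. By (2), $S\leadsto D$, so $D$ is intrinsic. The assertion now follows from Proposition 1(i).

Fix $s$ and $b$, and consider the vector $(a(P)+\tau s,b)$ as $\tau\to0$. Replace its coordinates at covered, nonintrinsic sets by those of $m$. This leaves $\Phi$ unchanged. By Step 3 above, the resulting system is $Q^f$ for some $f$. All its coordinates at covered sets are within $O(\tau)$ of those of $m$. By (A3), $f_F=O(\tau)$ for covered $F$, and all other $f_F$ are bounded. Equation (A1) gives

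$$\Phi\{a(P)+\tau s,b\}-\theta(m)=\sum_{\mathcal N\ne\varnothing}L\Bigl(Q_{R\setminus\cup\mathcal N}\prod_{F\in\mathcal N}f_F\Bigr).$$

By Lemma A1, only collections with an active union contribute. Every covered district of that union contains a member of $\mathcal N$, and this member is covered. Each contributing term therefore has at least $\kappa(H)$ factors that are $O(\tau)$.

The difference is thus $O(\tau^{\kappa(H)})$ for all $s$ and $b$. Its coefficients at lower powers of $\tau$ vanish identically in $(s,b)$, which means that $k(P)\ge\kappa(H)$.

(ii) Let $N$ be active for $H$, with cost $\kappa(H)$. Choose a set $A\supseteq N\cup\{X,Y\}$ in which every $v\ne Y$ has a child in $A$ according to $\Gamma(H,N)$, and fix one such child $\pi(v)$. The ancestors of $Y$ form such a set. Iterating $\pi$ always leads to $Y$, and $\pi(v)$ is never $X$.

For $v\in A$, put $\chi_v=1\{o_v=1\}-1\{o_v=0\}$. For $v\in A\setminus\{X\}$, put

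$$g_v=\chi_v\prod_{w:\,\pi(w)=v}\chi_w.$$

For each district $D_i$ of $N$, the product $h_i=\prod_{v\in D_i}g_v$ lies in $\mathcal F_{D_i}$. The quantity $\Delta$ of Lemma A2 is a polynomial in the parameters of a model Markov to $H$. It suffices to show that this polynomial is not identically zero.

Take $p_v=(1+g_v/2)/(\ell_v+1)$ for $v\in A\setminus(N\cup\{X\})$, and let all other conditional distributions be uniform. This model is positive and Markov to $H$. Expansion writes $\Delta$ as a combination, with positive coefficients, of the terms

$$L\Bigl(\prod_{v\in B}g_v\Bigr),\qquad N\subseteq B\subseteq A\setminus\{X\}.$$

For $v\in A\setminus\{X,Y\}$, the factor $\chi_v$ occurs with exponent $1\{v\in B\}+1\{\pi(v)\in B\}$. If this exponent is one, summation over $o_v$ gives zero. In a surviving term, therefore, $v\in B$ if and only if $\pi(v)\in B$.

Since $B$ is nonempty, this forces $Y\in B$, and then $B=A\setminus\{X\}$. That term is positive, because

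$$\sum_{o_v}\chi_v^2=2,\qquad\sum_{o_Y}o_Y\chi_Y=1,\qquad\chi_X(1)-\chi_X(0)=2.$$

Hence $\Delta\ne0$ for almost every model Markov to $H$. Lemma A2 and part (i) give equality.

(iii) Let $N$ be active for $H_0$, with cost $\kappa(H_0)$. All arrows of $\Gamma(H_0,N)$ point into $N$, so $Y\in N$ and we may take $A=N\cup\{X\}$ above. Then $\prod_{v\in N}g_v$ depends only on $o_A$. For any positive model, $Q_{R\setminus N}$ sums to one over $o_{R\setminus N}$. The three identities just displayed now give $\Delta>0$ for every positive model, and Lemma A2 applies. □

*Proof of Corollary 1.* (i) If $\kappa(H_0)=0$, Theorem 3(iii) gives $k=0$ everywhere. If $\kappa(H_0)\ge1$, Theorem 3(i) gives $k\ge1$ at the positive models Markov to $H_0$, where Theorem 1(ii) applies.

(ii) By Theorem 1(ii), the common margin has $k=0$. Hence $\kappa(G)=0$ by Theorem 3(i). Now apply Theorem 3(ii) with $H=G$. □

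*Proof of Corollary 2.* The variables $X$ and $Y$ are linked, so $\kappa(H_0)=0$ and the probability of acceptance tends to zero.

Given a positive model, write $X$ as a random function of its parents, the function being drawn independently of everything else. There are finitely many such functions, so we may append the chosen one to a hidden parent of $X$. Every child of $X$ can now compute $X$ from its other parents. This gives a model with the same margin that is Markov to the subgraph with no arrows out of $X$.

By (F), it can be approximated by models in $\Omega$ that are faithful to this subgraph, all of which have $\theta=0$. The probability of rejection therefore also tends to zero. □

*Proof of Corollary 3.* The proof of the three negative conclusions used only two positive models with margin $P$ and different effects.

For the positive conclusions, take the convex hull of the intervals $I_n$ of the $J$ graphs. Its coverage is at least $1-n^{-2}$. Almost surely, the interval of each graph that fits $P$ eventually contains the common effect and, by (A4), has length $O\{(n^{-1}\log n)^{1/2}\}$. By regularity, the other intervals are eventually empty. Construct the test and estimator as before. □

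*Proof of Theorem 4.* An observation from study $j$ has distribution equal to a known positive constant times $Q_{O_j}$. The proof of Proposition 1(ii), started from each $O_j$, shows again that $P$ is a polynomial in $a$ and that $a$ is a smooth function of $P$. The cells of $P$ remain bounded below for $\varepsilon$-positive models.

The only other property of intrinsic sets used above is that a connected set obtained by reducing an intrinsic set is intrinsic. This holds for the new definition too. The proofs therefore apply unchanged, with constants that also depend on the studies. □
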